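# An Elementary Convergence Proof for the Mutation-or-Selection Evolutionary Strategy

Claude

*Autonomous unpublished manuscript*

***Abstract*— The convergence theorems of François for the mutation-or-selection evolutionary strategy (MOSES) are derived from a single inequality on the expected rank of the best individual. As in the original work, the objective function is one-to-one on a finite connected graph on which mutation is always possible. Let $d_*$ be the largest distance from a nonoptimal point to its nearest better point, and let the population size exceed $d_*$. Then the invariant distribution concentrates on the optimal population as the mutation probability vanishes. If the mutation probabilities $p_t$ decrease to zero and $\sum_t p_t^{d_*}=\infty$, the population converges in probability to the optimal one. The original condition on the population size implies the one used here. The proof is self-contained and needs no large deviations, spanning trees, or annealing theory.**

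***Index Terms*— Convergence, cooling schedules, drift analysis, evolutionary strategy, Markov chains.**

## I. Introduction

EVOLUTIONARY algorithms without elitism can lose their best solution as well as improve it. Proving convergence means showing that improvements prevail over losses. For MOSES, which minimizes a one-to-one function on a finite connected graph, François [7] proved this by means of generalized simulated annealing. His result involves two geometrical indexes $d_*\le n_*$. When the population size $n$ exceeds $n_*$, the invariant distribution concentrates on the optimum at low temperature. When, in addition, the mutation probability $p_t$ decreases to zero and $\sum_t p_t^{d_*}$ diverges, the algorithm converges in probability.

This paper proves both statements by comparing improvements and losses directly. With a small mutation probability $p$, a window of $d_*+1$ generations improves a nonoptimal best individual with probability at least of order $p^{d_*}$. It loses the best individual with probability at most of order $p^n$. These two estimates give a linear recursion for the expected rank of the best individual, and both statements follow from the recursion. The argument only requires $n>d_*$.

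Section II reviews earlier work and recalls the algorithm. Section III fixes the hypotheses and records three one-step properties. Section IV states the theorems and the inequality behind them. The proofs are in the Appendix.

## II. State of the Art and Outline of the Algorithm

### A. Simulated Annealing and Drift Analysis

MOSES first appeared in [6]. Its analysis in [7] is modeled on Hajek's theorem for simulated annealing [10] and rests on four general results:

1) the Freidlin–Wentzell description of invariant distributions by spanning trees [9];
2) Cerf's reduction of the computation to uniform populations [2];
3) Trouvé's convergence criterion for generalized simulated annealing [13];
4) Catoni's expression of the critical height through communication altitudes [1].

The later article [8] describes the critical height of exploration/selection algorithms for large enough populations and bounds their optimal convergence exponent. It also works within the annealing framework. I know of no earlier proof of the theorems of [7] outside that framework.

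None of the four results is used below. Two observations do come from [7], and both are reproved. The first is that the best individual can be lost only when all $n$ individuals mutate [7, (67)]. The second is that one individual can walk to a better point while the others stay in place [7, (72)].

The other ideas are familiar from the runtime analysis of evolutionary algorithms. Ranking a population by its best individual underlies the fitness-level method [14], which has nonelitist versions for independently sampled offspring [3]. Following the expectation of a potential is the principle of drift analysis [11] and of Rudolph's martingale treatment of nonelitist strategies [12]. Inequality (8) below is a multiplicative drift condition [5] with an additive disturbance, a form studied with constant coefficients in [4, Lemma 3]. Recursions with vanishing coefficients are classical for iterative methods (see, e.g., [15]). The contribution here is to show that such an inequality holds for MOSES and replaces the whole annealing apparatus. These works are cited for credit only, and no result from them is assumed.

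### B. Outline of the Algorithm

MOSES maintains a list of $n$ points of a graph. At each generation it draws a binomial number $N$. Each of the first $N$ individuals takes a random step on the graph, and every other individual is overwritten with the best point of the old list. The binomial parameter, called the mutation probability, is lowered as the run proceeds.

## III. Mathematical Description

### A. Model and Hypotheses

The setting is that of [7, Sec. III-A]. Let $E$ be a finite set with $m\ge2$ elements, and let $f:E\to\mathbb R$ be one-to-one, with minimal point $a^*$. A population is a vector $x=(x_1,\dots,x_n)\in E^n$, where $n\ge2$. Its best individual $x_*$ is the point among $x_1,\dots,x_n$ at which $f$ is smallest. The uniform population $(a,\dots,a)$ is written $(a)$.

The set $E$ carries a mutation graph, in which $\mathcal N(a)$ is the neighborhood of $a$. Throughout the paper:

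a) the graph is symmetric;

b) the graph is connected;

c) mutation is always possible, that is, $\mathcal N(x_i)\setminus\{x_*\}\ne\emptyset$ for every population $x$ and every $i$.

A schedule is a deterministic sequence $(p_t)_{t\ge1}$ in $(0,1]$. In terms of temperature, $p_t=e^{-1/T(t)}$. Given $X_{t-1}=x$, the population $X_t$ is built with fresh randomness as follows.

- Draw $N_t$ from the binomial distribution $bin(n,p_t)$.
- For each $i\le N_t$, independently choose coordinate $i$ uniformly in $\mathcal N(x_i)\setminus\{x_*\}$.
- For each $i>N_t$, set coordinate $i$ equal to $x_*$.

### B. Basic Properties of the Chain

Define the *rank* of a population by

$$r(x)=\big|\{b\in E: f(b)<f(x_*)\}\big|\in\{0,\dots,m-1\},\tag{1}$$

and write $R_t=r(X_t)$ and $u_t=\mathbb E[R_t]$. The rank is zero exactly when the population contains $a^*$. Given $X_{t-1}=x$, the definition of a step yields three properties.

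i) If $N_t<n$, the last coordinate of $X_t$ is $x_*$, so $R_t\le R_{t-1}$. The remaining case $N_t=n$ has probability $p_t^n$.

ii) If $N_t=0$, then $X_t=(x_*)$. This case has probability $(1-p_t)^n\ge1-np_t$.

iii) Let $b\in\mathcal N(x_1)\setminus\{x_*\}$. The case $N_t=1$ produces $X_t=(b,x_*,\dots,x_*)$ with probability at least $np_t(1-p_t)^{n-1}/m$.

By ii), $X_t=(a^*)$ whenever $R_{t-1}=0$ and $N_t=0$. Since $\mathrm{Prob}(R_{t-1}\ge1)\le u_{t-1}$, it follows that

$$\mathrm{Prob}\big(X_t\ne(a^*)\big)\le u_{t-1}+np_t.\tag{2}$$

It therefore suffices to control the expected rank.

## IV. Convergence to the Optimal Population

### A. Geometrical Indexes

Let $d$ be the distance on the mutation graph and $D$ its diameter. The indexes of [7] are

$$n_*=\max_{a\ne a^*}d(a,a^*),\qquad d_*=\max_{a\ne a^*}\ \min_{b:\,f(b)<f(a)}d(a,b).\tag{3}$$

The choice $b=a^*$ is allowed in the minimum, so

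$$1\le d_*\le n_*\le D.\tag{4}$$

### B. Main Results

The three theorems below carry the same numbers as their counterparts in [7]. There they are stated for $n>n_*$, which implies $n>d_*$ by (4). The hypotheses of Section III-A remain in force. Put

$$L=d_*+1,\qquad c=(2^nm)^{-L},\qquad K=mL.\tag{5}$$

*Theorem 4.1:* Let $n>d_*$. At each constant temperature $T>0$, the chain has a unique invariant distribution $\mu_T$. If $p=e^{-1/T}\le1/2$, then

$$1-\mu_T\big((a^*)\big)\le\frac Kc\,p^{\,n-d_*}+np.\tag{6}$$

In particular, $\mu_T((a^*))\to1$ as $T\to0$.

*Note:* The condition $n>d_*$ can be much weaker than $n>n_*$. Take $E=\{0,1\}^\ell$, $\ell\ge2$, with one-bit mutation, and let $f$ be the integer that a string represents in base two. Then $d_*=1$ and $n_*=\ell$. The weaker condition is a by-product of the proof, and no priority over [8] is claimed for it.

*Theorem 4.2:* Let $n>d_*$. Let $(p_t)$ be nonincreasing with limit zero, and suppose that

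$$\sum_{t=1}^\infty p_t^{d_*}=\sum_{t=1}^\infty e^{-d_*/T(t)}=\infty.\tag{7}$$

Then $\mathrm{Prob}(X_t=(a^*)\mid X_0=x)\to1$ as $t\to\infty$, for every $x\in E^n$.

*Note:* That the temperature decreases to zero is also assumed in [7], in the text preceding Theorem 4.2 and in Theorem 4.4, on which the proof there rests. Neither part of this assumption can be omitted.

- The chain leaves $(a^*)$ at step $t$ with conditional probability at least $p_t$, so convergence forces $p_t\to0$.
- For monotonicity, take the path graph on $\{0,1,2\}$ with $f(0)<f(2)<f(1)$, so that $d_*=n_*=2$. Let $n=3$ and $X_0=(2)$. Put $p_t=(t+1)^{-1/2}$ for odd $t$ and $p_t=2^{-t}$ for even $t$. Then $p_t\to0$ and (7) holds. However, $\sum_{t\text{ odd}}p_t^3$ and $\sum_{t\text{ even}}p_t$ are finite. With positive probability, therefore, $N_t<3$ at all odd times and $N_t=0$ at all even times. On this event $X_t=(2)$ at every even time.

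*Theorem 4.3:* Let $n>d_*$, which holds in particular if $n>D$. Let $p_t=t^{-1/d_*}$ for all $t\ge1$, or $p_t=t^{-1/D}$ for all $t\ge1$. Then $\mathrm{Prob}(X_t=(a^*)\mid X_0=x)\to1$ as $t\to\infty$, for every $x\in E^n$.

### C. Drift Argument

All three theorems come from one estimate.

*Lemma 4.4:* Let $n\ge2$ and $t\ge1$, and suppose that $1/2\ge p_t\ge p_{t+1}\ge\dots\ge p_{t+L}$. For every initial distribution,

$$u_{t+L}\le\big(1-c\,p_{t+L}^{d_*}\big)\,u_t+K\,p_t^{\,n}.\tag{8}$$

At equilibrium $u_{t+L}=u_t$, and (8) bounds the expected rank at once. Under cooling, the gain in (8) is measured at the end of the window and the loss at its beginning. A schedule may drop sharply in between, so $p_t^n$ need not be small compared with $p_{t+L}^{d_*}$. Working with $u_t+Kp_t^n$ in place of $u_t$ removes this mismatch, and no regularity of the schedule is needed beyond monotonicity.

## V. Conclusion

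Under the hypotheses of [7], the convergence of MOSES comes down to a comparison of two exponents. An improvement requires at most $d_*$ mutations, whereas a loss requires $n$. The expected rank turns this comparison into inequality (8), which handles both constant and decreasing temperatures. The constants (5) are crude and are not meant as practical running-time estimates. The optimal convergence exponents studied in [8] are not addressed here.

## APPENDIX

*Proof of Lemma 4.4:* Consider the events

$$A=\{R_s<R_t\text{ for some }t<s\le t+L\},\qquad B=\{N_s=n\text{ for some }t<s\le t+L\}.$$

Then

$$R_{t+L}\le R_t-1_A+m\,1_B.\tag{9}$$

Indeed, outside $B$ the rank never increases during the window, by i). On $B$ the right side is at least $m-1$. Property i) also gives $\mathrm{Prob}(B)\le Lp_t^n$.

To bound $\mathrm{Prob}(A)$ from below, condition on $X_t=x$ and suppose that $a=x_*\ne a^*$. Let $a=a_0,a_1,\dots,a_k$ be a shortest path from $a$ to the set $\{b:f(b)<f(a)\}$. By (3), $k\le d_*$. By minimality, $a_1,\dots,a_k$ differ from $a$, and only $a_k$ is better than $a$. Consider the trajectory

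$$x\to(a)\to(a_1,a,\dots,a)\to\dots\to(a_k,a,\dots,a).\tag{10}$$

It lowers the rank in $k+1\le L$ steps. Since $n\ge2$, every population in it except the last has best individual $a$. The first step has probability at least $2^{-n}$ by ii), and each later step has probability at least $p_{t+L}/(2^nm)$ by iii). Hence

$$\mathrm{Prob}(A\mid X_t=x)\ge2^{-n}\Big(\frac{p_{t+L}}{2^nm}\Big)^{d_*}=m\,c\,p_{t+L}^{d_*}\ge c\,p_{t+L}^{d_*}\,r(x).\tag{11}$$

The final bound also holds when $x_*=a^*$, because then $r(x)=0$. Averaging over $x$ gives $\mathrm{Prob}(A)\ge c\,p_{t+L}^{d_*}u_t$. Taking expectations in (9) now yields (8). □

*Proof of Theorem 4.1:* By ii) and iii), trajectory (10) has positive probability for every constant $p\in(0,1)$. At most $m-1$ such trajectories, followed by one step without mutation, lead from any population to $(a^*)$. The finite chain thus has exactly one closed communicating class, and hence exactly one invariant distribution.

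Let $p\le1/2$ and start the chain from $\mu_T$. Then $u_t$ is a constant $u$, and (8) reads $c\,p^{d_*}u\le Kp^n$. Substituting into (2) gives (6). □

*Proof of Theorem 4.2:* Put $v_t=u_t+Kp_t^n$, so that $0\le u_t\le v_t\le m+K$. Once $p_t\le1/2$, adding $Kp_{t+L}^n$ to both sides of (8) gives

$$v_{t+L}\le\big(1-c\,p_{t+L}^{d_*}\big)\,v_t+p_{t+L}^{d_*}\Big[cKp_t^n+Kp_{t+L}^{\,n-d_*}\Big].\tag{12}$$

The bracket tends to zero because $p_t\to0$ and $n>d_*$. Fix $\varepsilon>0$, and choose $t_0$ such that, for all $t\ge t_0$, $p_t\le1/2$ and the bracket is at most $c\varepsilon$. For these $t$,

$$v_{t+L}-\varepsilon\le\big(1-c\,p_{t+L}^{d_*}\big)(v_t-\varepsilon).\tag{13}$$

The factors $1-c\,p_{t+L}^{d_*}$ lie in $[0,1]$, so (13) can be iterated. For $s\ge t_0$ and $j\ge1$,

$$v_{s+jL}-\varepsilon\le(m+K)\exp\Big(-c\sum_{i=1}^{j}p_{s+iL}^{d_*}\Big).\tag{14}$$

By monotonicity and (7),

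$$L\sum_{i\ge1}p_{s+iL}^{d_*}\ge\sum_{t\ge s+L}p_t^{d_*}=\infty,$$

so the right side of (14) tends to zero as $j\to\infty$. Taking $s=t_0,\dots,t_0+L-1$ shows that $\limsup_t v_t\le\varepsilon$. Since $\varepsilon$ is arbitrary, $u_t\to0$, and (2) completes the proof. □

*Proof of Theorem 4.3:* Both schedules decrease to zero. By (4), both satisfy $p_t^{d_*}\ge1/t$, so Theorem 4.2 applies. □
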